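# Newsboy Oligopoly with Asymmetric Information: Sharp Conditions for Uniqueness under Fluid Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when privately informed newsboys who compete for each other's unserved customers have a unique Bayesian–Nash equilibrium. The number of firms is arbitrary. Market size is random with a positive continuous density, and customers arrive as a fluid that divides among the firms in stock according to a general choice model. Under complete information the equilibrium is always unique. Under private information it need not be, and we obtain two exact characterizations.

First, a market size distribution guarantees uniqueness for all commonly known choice models and all costs below a given bound if and only if its density is nonincreasing beyond the corresponding critical fractile. Sufficiency, together with existence, holds for arbitrarily correlated signals under a common prior and an integrability condition. Necessity already holds for independent costs with at most two values.

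Second, a choice model with strict substitutes guarantees uniqueness for all market size distributions and all finite type sets if and only if it is proportional, as the logit model is, or satisfies a diagonal dominance condition. Within this class, if there are at least three firms and no customer is lost while stock remains, only the logit model qualifies.

*Keywords:* competitive newsboy problem, stock-out-based substitution, asymmetric information, monotone games, logit model

## 1. Introduction

A newsboy orders up to the point where the probability of a stock-out equals the ratio of cost to price. If customers who find one firm out of stock turn to another, this probability depends on the rivals' orders, and all orders are determined in equilibrium. If costs or forecasts are private, each firm must also average over what its rivals might know. Such a model gives definite predictions about inventories, or about the effect of information, only when its equilibrium is unique.

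Körpeoğlu, Şen and Güler (2008) prove uniqueness for two firms with independent two-valued costs and a deterministic split of demand. They need no restriction on the shape of the demand density. They name oligopoly, and statistical dependence in demands and costs, as directions for further work. Their two tools do not reach that far. The order reversal that makes a duopoly supermodular does not extend to three mutually competing firms, and under general substitution the equilibrium conditions are no longer recursive.

In this paper we determine how far uniqueness extends when customers arrive as a fluid and choose among the firms that still have stock. There are three main results.

1. **Existence and uniqueness.** Suppose the density of market size is nonincreasing beyond the point at which the first stand-alone order would be exhausted. Then there is exactly one equilibrium (Theorem 2). Given a common prior and an integrability condition, this holds for any number of firms, any strength of substitution, and arbitrarily dependent private signals about costs and demand.

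2. **The condition on demand is exact.** If the density rises anywhere beyond the lowest admissible critical fractile, some oligopoly with independent, at most two-valued costs has several equilibria (Theorem 3).

3. **Exactly two kinds of substitution need no condition on demand.** For strict substitutes and finite type sets, these are proportional substitution and diagonally dominant substitution (Theorem 4). Every duopoly in our model is proportional, which explains why the shape of demand plays no role with two firms.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 applies them near the logit model. Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Parlar (1988) proves uniqueness for two newsboys with independent demands. Lippman and McCardle (1997) derive firm demands by splitting and reallocating an industry demand. Netessine and Rudi (2003) prove uniqueness for $n$ firms when customers make one substitution attempt and the substitution rates satisfy a contraction condition. Mahajan and van Ryzin (2001) let successive customers choose among the available products, and prove uniqueness in the symmetric case. All of these papers assume complete information.

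Our demand process is the fixed proportions model that Honhon, Gaur and Seshadri (2010) study for a single retailer. Like them, we describe inventories through the points at which products run out.

The closest work is Körpeoğlu, Şen and Güler (2008), published as Güler, Körpeoğlu and Şen (2018). Jiang, Netessine and Savin (2011) allow many asymmetrically informed newsboys, but their firms minimize maximum regret. For Cournot competition, Hurkens (2012) shows that private costs can produce multiple equilibria.

Rosen (1965) derives uniqueness from monotonicity of marginal payoffs, and Ui (2016) develops this approach for Bayesian games. We follow that route in Theorem 2. Our contribution is the inequality showing that inventory competition is monotone (Theorem 1), and the proof that its hypothesis is exact.

Proportional substitution is closely related to serial cost sharing (Moulin and Shenker 1992, Friedman 2002). Moulin and Shenker characterize the serial rule by uniqueness of Nash equilibrium over a large domain of preferences. Here all firms are risk-neutral and every choice model has a unique complete information equilibrium, so it is private information that separates the models. The sufficiency half of Theorem 4 adapts the serial and contraction arguments. To our knowledge the necessity half is new. It uses a degree argument in the tradition of Kolstad and Mathiesen (1987), and an amplification of responses like the one Theocharis (1960) found in Cournot oligopoly.

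## 3. A Model of Newsboy Oligopoly

The set of firms is $N=\{1,\dots,n\}$, with $n\ge2$. Firms are risk-neutral, prices are normalized to one, and leftover stock is worthless.

### 3.1. Industry and Firm Demands

The market size $D$ is a positive random variable. Its distribution function is $G$, and $\overline G=1-G$. Throughout, the density $g$ is continuous and positive on $(0,\infty)$.

Customers arrive as a fluid at unit rate during $[0,D]$. While the set of firms in stock is $S$, firm $i$ sells at rate $s_i(S)$, where $s_i(S)=0$ for $i\notin S$. We call $s$ a *choice model* if, whenever $S\subseteq S'$,

$$
w_i:=s_i(N)>0\ \ (i\in N),\qquad s_i(S)\ge s_i(S')\ \ (i\in S),\qquad \sum_j s_j(S)\le\sum_j s_j(S')\le1 .
$$

Thus a stock-out neither hurts the remaining firms nor raises the total rate of sales.

In a *ranking model*, each customer takes the best available option on a personal ranking of the firms and the option of not buying. Every ranking model with positive initial shares $w_i$ is a choice model. This covers logit, nested logit, mixed logit and probit.

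Substitution is *perfect* if $\sum_i s_i(S)=1$ for every nonempty $S$. Products are *strict substitutes* if $s_i(S\setminus\{j\})>s_i(S)$ for all distinct $i,j\in S$.

For $n=2$ and $s_i(\{i\})=w_i+a_iw_j$, firm $i$ sells $\min\{Q_i,\ w_iD+a_i(w_jD-Q_j)^+\}$. This is the model of Körpeoğlu, Şen and Güler with a linear split. We do not treat their nonlinear splits.

Given orders $Q\in\mathbb R^n_+$, let $T_i(Q)$ be the time at which firm $i$ would run out if customers never stopped arriving. We call $z_i=Q_i/w_i$ the *level* of firm $i$'s order.

### 3.2. Cost and Information Structures

A state $\omega$ is drawn from a common prior on a standard Borel space. It measurably determines the choice model $s$, the conditional distribution $G$ of market size, and a signal, or type, $t_i$ for each firm. Firm $i$ observes only $t_i$, which determines its unit cost $c_i\in(0,1)$.

Signals may be continuous and arbitrarily dependent, and they may carry information about demand. Since $w$ may be random, the initial demands $w_iD$ need not be comonotonic.

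We call $s$ or $G$ *fixed* if it does not depend on $\omega$. A game has *independent costs* if $s$ and $G$ are fixed, $t_i=c_i$, and the $c_i$ are independent.

The stand-alone order $Q_i^o(t_i)$ and the whole-market order $\overline Q_i(t_i)$ are defined by

$$
E[\overline G(Q_i^o/w_i)\mid t_i]=c_i,\qquad E[\overline G(\overline Q_i)\mid t_i]=c_i .
$$

We assume throughout that $E[\overline Q_i^{\,2}]<\infty$. This is automatic if there are finitely many types, or if $G$ is fixed and costs are bounded away from zero.

### 3.3. Actions, Strategies and Payoffs

A strategy is a measurable function $Q_i(t_i)\ge0$. We identify strategies that agree almost surely. The $y$th unit of firm $i$ is sold at time $T_i(y,Q_{-i})$, provided that the market lasts that long. The interim payoff from ordering $q$ is therefore

$$
\Pi_i(t_i,q)=\int_0^q E\big[\overline G(T_i(y,Q_{-i}))\mid t_i\big]\,dy-c_iq. \tag{1}
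$$

A Bayesian–Nash equilibrium is a profile in which almost every type of every firm maximizes (1).

## 4. Equilibrium Order Quantities

### 4.1. Preliminary Observations

Orders can be recovered from stock-out times through

$$
\Phi_i(T)=\int_0^\infty s_i(\{j:T_j>x\})\,dx .
$$

For an ordering $\sigma$ of the firms, let $C^\sigma$ be the set of order vectors under which the firms run out in that sequence, with ties allowed.

**Lemma 1.** *(i) $T$ is a continuous bijection of $\mathbb R^n_+$ with inverse $\Phi$. Each $C^\sigma$ is a closed convex cone, on which*

$$
T_i(Q)=\lambda_i^\sigma\Big(Q_i+\sum_{j\ne i}a^\sigma_{ij}Q_j\Big). \tag{2}
$$

*Here $\lambda_i^\sigma\ge1$, $a_{ij}^\sigma\ge0$, and $a^\sigma_{ij}=0$ unless $j$ precedes $i$. For strict substitutes, $a^\sigma_{ij}>0$ whenever $j$ precedes $i$.*

*(ii) $Q_i\le T_i\le z_i$, and a firm that runs out first has $T_i=z_i=\min_jz_j$. Multiplying all levels by a positive constant, or adding a constant that keeps them nonnegative, has the same effect on all stock-out times.*

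The coefficient $a_{ij}^\sigma$ is the amount of firm $i$'s demand that one more unit at firm $j$ displaces.

**Lemma 2.** *Every type has a unique best response, which lies in $[Q_i^o,\overline Q_i]$. A profile $Q$ is an equilibrium if and only if, almost surely,*

$$
M_i(Q):=E\big[\overline G(T_i(Q))\mid t_i\big]=c_i\qquad(i\in N). \tag{3}
$$

Best responses to mixed strategies are also unique, so nothing is lost by considering pure strategies.

Under complete information, (3) says that $T_i=\tau_i$, where $\tau_i=\overline G^{-1}(c_i)$. Hence, for every choice model and every $G$, the complete information game has the unique equilibrium

$$
Q^F=\Phi(\tau_1,\dots,\tau_n). \tag{4}
$$

The multiplicity found below is therefore due entirely to private information.

### 4.2. Equilibrium Existence and Uniqueness

Our positive results rest on one inequality. Its constant does not depend on the number of firms or on the substitution pattern.

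**Theorem 1.** *Fix a choice model, and let $g$ be nonincreasing on $[m,\infty)$ for some $m>0$. Let $Q,Q'$ be order vectors whose levels are all at least $m$, and let $T,T'$ be their stock-out times. Then*

$$
\sum_i(Q_i-Q_i')\big(G(T_i)-G(T_i')\big)\ \ge\ \frac12\sum_iw_i\,(T_i-T_i')\big(G(T_i)-G(T_i')\big). \tag{5}
$$

Inequality (5) holds state by state, so it can be averaged under any prior. We say that the *tail condition* holds if, almost surely,

$$
g\text{ is nonincreasing on }\big[\min_i Q_i^o/w_i,\ \infty\big).
$$

**Theorem 2.** *Under the tail condition, the game of Section 3 has exactly one Bayesian–Nash equilibrium.*

If the conditional density of market size is nonincreasing everywhere, as with exponential demand of unknown mean, the tail condition holds for all costs and all random choice models. If $s$ and $G$ are fixed, it requires only that $g$ be nonincreasing beyond $\overline G^{-1}(\max_ic_i)$.

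### 4.3. Demand Distributions That Guarantee Uniqueness

**Theorem 3.** *Fix $G$ and $\bar c\in(0,1)$. The following are equivalent.*

*(a) $g$ is nonincreasing on $[\overline G^{-1}(\bar c),\infty)$.*

*(b) For every $n$, every game with this $G$, a fixed choice model and costs at most $\bar c$ has a unique equilibrium.*

*(c) Statement (b) holds for those games that have a ranking model, perfect substitution, and independent costs with at most two values per firm.*

In particular, log-concavity of demand does not guarantee uniqueness. With a truncated normal market size, uniqueness can fail as soon as critical fractiles below the mode are allowed.

### 4.4. Choice Models That Guarantee Uniqueness

We now fix the choice model and let the demand distribution vary.

A choice model is *proportional* if, for each $S$, the ratio $s_i(S)/w_i$ is the same for all $i\in S$. This is independence of irrelevant alternatives among the firms.

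A choice model is *diagonally dominant* if there are weights $d_i>0$ such that

$$
\sum_{j\ne i}a_{ij}^\sigma d_j\le d_i\qquad\text{for all } i \text{ and }\sigma. \tag{6}
$$

**Theorem 4.** *Fix a choice model $s$ with strict substitutes. The following are equivalent.*

*(a) $s$ is proportional or diagonally dominant.*

*(b) Every game with this $s$ and finitely many types has a unique equilibrium.*

*(c) For every $G$, every game with this $s$ and independent, finitely supported costs has a unique equilibrium.*

The reason is that a type influences only those rival types that outlast it. Under proportional substitution, these always have higher levels, so influence cannot run in a cycle. This is the source of the recursive structure in duopoly. Under (6), influence may run in a cycle, but it is not amplified. If both properties fail, a long chain of types amplifies a disturbance, and a single violation of proportionality suffices to close the chain into a cycle.

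### 4.5. Corollaries

**Corollary 1.** *Suppose that $n\ge3$, substitution is perfect and products are strict substitutes. Equilibrium is unique for every $G$ and all independent, finitely supported costs if and only if $s_i(S)=w_i/\sum_{j\in S}w_j$ for all $i\in S$.*

In Corollaries 2–4, $s$ and $G$ are fixed, costs are at most $\bar c$, and Theorem 3(a) holds. We write $\gamma=g(\overline G^{-1}(\bar c))$ and denote the equilibrium by $Q^*$.

A simple iteration takes the place of the duopoly recursion.

**Corollary 2.** *Let $Q^{(0)}=Q^o$ and*

$$
Q_i^{(k+1)}=\max\Big\{Q_i^o,\ Q_i^{(k)}+\frac{w_i}{2\gamma}\big(M_i(Q^{(k)})-c_i\big)\Big\}.
$$

*Then*

$$
\sum_{k\ge0}\sum_iw_i\,E\big(M_i(Q^{(k)})-c_i\big)^2\le4\gamma^2\sum_i\frac{E(Q_i^*-Q_i^o)^2}{w_i}.
$$

*With finitely many types, $Q^{(k)}$ converges to $Q^*$.*

Under complete information, firm $i$ runs out with probability $c_i$ at every cost profile. Under private information this is true only on average. The distortion is bounded by the error with which firms forecast their complete information orders (4). Higher-order beliefs do not enter the bound.

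**Corollary 3.** *The equilibrium satisfies*

$$
\sum_iw_i\,E\big(\overline G(T_i(Q^*))-c_i\big)^2\le4\gamma^2\sum_iw_i\,E\big[\operatorname{Var}(Q_i^F/w_i\mid t_i)\big].
$$

*Suppose also that costs are independent and that $s_i(S\setminus\{j\})-s_i(S)\le\kappa w_iw_j$ for all $S$ and all distinct $i,j\in S$. Then the right side is at most $4\gamma^2\kappa^2\sum_jw_j^2\operatorname{Var}(\tau_j)$.*

For bounded $\kappa$ and bounded variances, the distortion is thus at most of the order of the Herfindahl index $\sum_jw_j^2$.

### 4.6. Comparative Statics

**Corollary 4.** *Let $Q$ and $Q'$ be the equilibria for two different cost assignments $c,c'\le\bar c$ on the same signals. Then*

$$
E\sum_i(c_i'-c_i)(Q_i'-Q_i)<0 .
$$

*In particular, raising the cost of a single type of positive probability strictly lowers its order.*

Orders need not rise with a stochastic increase in demand. For two firms with perfect substitution and $c_1<c_2$, formula (4) gives $Q_1^F=\tau_1-w_2\tau_2$. An increase in demand that raises $\tau_2$ but not $\tau_1$ lowers this order. By continuity, the same happens when each firm has two nearby costs. Theorem 4 of Körpeoğlu, Şen and Güler (2008) therefore needs an additional hypothesis.

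## 5. A Special Case: Nearly Logit Market Shares

Consider the symmetric logit model $s_i(S)=1/(v+|S|)$, where $v\ge0$ is the weight of not buying. Here

$$
T_i=vQ_i+\sum_j\min\{Q_i,Q_j\}.
$$

If $i$ is the first of the last $k$ firms to run out, then $\sum_ja_{ij}^\sigma=(n-k)/(v+k)$. This sum is largest when $i$ is last, and it then equals $(n-1)/(v+1)$. The coefficients depend continuously on $s$, and all nearby choice models have strict substitutes.

If $n<v+2$, every sufficiently close choice model satisfies (6) with equal weights. With finitely many types, its equilibrium is unique for every demand distribution.

If $n>v+2$, every sufficiently close choice model violates (6). To see this, place the firm with the smallest weight last. Uniqueness for all demand distributions then holds only at the proportional models. For example, put firms 1 and 2 in a logit nest with dissimilarity parameter $\nu<1$. The ratio $s_1/s_3$ moves from $2^{\nu-1}$ to $1$ when firm 2 runs out. For every $\nu$ sufficiently close to one, some demand distribution and some independent costs therefore produce multiple equilibria.

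Theorem 2 has no such fragility. The truncated normal, lognormal and gamma densities are nonincreasing beyond their medians. For these distributions, equilibrium is unique under every fixed choice model whenever costs never exceed half the price.

## 6. Concluding Remarks

Private information can destroy uniqueness in a newsboy oligopoly whose complete information equilibrium is unique and explicit. We have identified exactly which demand distributions rule this out and, for strict substitutes and finite type sets, exactly which choice models do.

The necessity statements concern guarantees over classes of games. A particular game may violate both conditions and still have one equilibrium. Our counterexamples may need many firms (Theorem 3), or many types and an irregular density (Theorem 4). We leave open the corresponding questions for discrete customers who choose at random, and for shares that vary during the season.

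## Appendix A

### A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If customers keep arriving, every firm sells its whole order, so $\Phi(T(Q))=Q$. Conversely, take any $T\in\mathbb R_+^n$ and put $Q=\Phi(T)$. Along the path of in-stock sets $\{j:T_j>x\}$, the remaining stock of firm $i$ is positive exactly when $x<T_i$. This path is therefore the depletion process from $Q$, and $T(Q)=T$.

Label the firms so that $T_1\le\dots\le T_n$, and put $S_j=\{j,\dots,n\}$ and $T_0=0$. Then

$$
Q_i=\sum_{j\le i}s_i(S_j)(T_j-T_{j-1})=s_i(S_i)T_i-\sum_{j<i}b_{ij}T_j, \tag{7}
$$

where $b_{ij}=s_i(S_{j+1})-s_i(S_j)\ge0$ for $j<i$.

This linear system is triangular with positive diagonal, so $C^\sigma$ is a closed convex cone. Solving it row by row gives (2), with $\lambda_i^\sigma=1/s_i(S_i)$ and $a_{ij}^\sigma\ge b_{ij}\lambda_j^\sigma$. Finitely many such cones cover $\mathbb R_+^n$, so $T$ is continuous.

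For (ii), a firm in stock sells at a rate in $[w_i,1]$, and at exactly $w_i$ until the first stock-out. Finally, $\Phi(rT)=r\Phi(T)$ and $\Phi(T+\ell\mathbf 1)=\Phi(T)+\ell w$ for $r,\ell\ge0$. ∎

**Proof of Lemma 2.** By Lemma 1, $T_i(y,Q_{-i})$ increases continuously and strictly from $0$ to $\infty$ in $y$. The integrand in (1) therefore decreases continuously and strictly from $1$ to $0$. The unique maximizer is the point where it equals $c_i$. The bounds follow from $y\le T_i(y,Q_{-i})\le y/w_i$. ∎

### A.2. Proof of Theorem 1

The coefficients in (7) satisfy

$$
\sum_{j<i}b_{ij}=s_i(S_i)-w_i,\qquad \sum_{i>j}b_{ij}\le s_j(S_j). \tag{8}
$$

The first sum telescopes. The second relation says that the total sales rate does not rise when $j$ runs out.

By Lemma 1, all $T_i$ and $T_i'$ are at least $m$. Put $u_i=G(T_i)-G(T_i')$, and for $r\in[0,1]$ define

$$
T_i(r)=G^{-1}\big(G(T_i')+ru_i\big),\qquad Q(r)=\Phi(T(r)).
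$$

The path $Q(r)$ runs continuously from $Q'$ to $Q$. Each $G(T_i(r))$ is affine in $r$, so $[0,1]$ splits into finitely many intervals on which the ordering of the $T_i(r)$ is constant.

On one such interval, label the firms in that order and put $h_i=1/g(T_i(r))$. Then $\dot T_i=h_iu_i$. Since $g$ is nonincreasing on $[m,\infty)$, we have $h_j\le h_i$ for $j<i$, and so

$$
h_ju_iu_j\le\tfrac12h_j(u_i^2+u_j^2)\le\tfrac12(h_iu_i^2+h_ju_j^2).
$$

Together with (7) and (8), this gives

$$
\begin{aligned}
\sum_iu_i\dot Q_i&=\sum_is_i(S_i)h_iu_i^2-\sum_i\sum_{j<i}b_{ij}h_ju_iu_j\\
&\ge\sum_ih_iu_i^2\Big[s_i(S_i)-\tfrac12\big(s_i(S_i)-w_i\big)-\tfrac12s_i(S_i)\Big]
=\frac12\sum_iw_iu_i\dot T_i .
\end{aligned}
$$

Integrating over $[0,1]$ yields (5). ∎

### A.3. Proof of Theorem 2

Let $H$ be the Hilbert space of profiles in which each $Q_i$ is a square-integrable function of $t_i$, with $\langle Q,Q'\rangle=E\sum_iQ_iQ_i'$. The set $K=\{Q\in H:Q^o\le Q\le\overline Q\}$ is nonempty, closed, bounded and convex. By Lemma 2 it contains every equilibrium.

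Define $\Psi:K\to H$ by $\Psi_i(Q)=c_i-M_i(Q)$. It is continuous by Lemma 1 and bounded convergence. Because $Q_i-Q_i'$ is a function of $t_i$,

$$
\langle\Psi(Q)-\Psi(Q'),Q-Q'\rangle=E\sum_i(Q_i-Q_i')\big(G(T_i)-G(T_i')\big). \tag{9}
$$

Apply Theorem 1 in each state, with $m=\min_iQ_i^o/w_i$. It shows that (9) is nonnegative, and zero only if $T=T'$ almost surely, that is, only if $Q=Q'$. So $\Psi$ is strictly monotone and has at most one zero.

We use the Browder–Hartman–Stampacchia theorem (Kinderlehrer and Stampacchia 1980, Chapter III). For a continuous monotone map $\Psi$ on a nonempty closed bounded convex subset $K$ of a Hilbert space, there is $Q^*\in K$ such that $\langle\Psi(Q^*),Q-Q^*\rangle\ge0$ for all $Q\in K$.

Take $Q_i=Q_i^o$ where $\Psi_i(Q^*)>0$, and $Q_i=\overline Q_i$ elsewhere. It follows that, almost surely, $Q_i^*=Q_i^o$ where $\Psi_i(Q^*)>0$, and $Q_i^*=\overline Q_i$ where $\Psi_i(Q^*)<0$. But Lemma 1(ii) gives $\Psi_i\le0$ at $Q_i^o$ and $\Psi_i\ge0$ at $\overline Q_i$. Hence $\Psi(Q^*)=0$. ∎

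### A.4. Proof of Theorem 3

Theorem 2 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. We construct a game as in (c) with two equilibria.

**Step 1: two inequalities.** The function $\overline G$ is not convex on $[\overline G^{-1}(\bar c),\infty)$, so it exceeds one of its chords somewhere. Take a maximal interval $(x,x+L)$ on which it exceeds that chord. It meets the chord at both endpoints, so

$$
\frac2L\int_x^{x+L}\overline G(y)\,dy>\overline G(x)+\overline G(x+L). \tag{10}
$$

For a positive integer $k$, define

$$
F(\alpha,\beta)=\frac1k\sum_{l=1}^k\Big[\overline G\big(x+l\alpha/k\big)+\overline G\big(x+\beta+l\alpha/k\big)\Big].
$$

The right side of (10) equals $F(0,L)$, and $F(L,0)$ tends to the left side as $k\to\infty$. Fix $k$ with $F(L,0)>F(0,L)$.

For fixed $\alpha>0$, we have $F(\beta,\alpha)\to0$ as $\beta\to\infty$, while $F(\alpha,\beta)\ge\overline G(x+\alpha)$. We can therefore fix $0<\alpha_0<L<B$ such that

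$$
F(L,\alpha_0)>F(\alpha_0,L),\qquad F(B,\alpha_0)<F(\alpha_0,B). \tag{11}
$$

**Step 2: the market.** Take two groups of firms, $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$, with indices modulo $k$. For each $r$ modulo $k$, form the list

$$
(X_{r+1},\dots,X_{r+k},Y_{r+1},\dots,Y_{r+k})
$$

and the list with $X$ and $Y$ interchanged. Add one *gate* firm for each of these $2k$ lists, and one *sink* firm.

There are two kinds of customer segment.

- For each list, a segment of mass $\mu$ ranks that list's gate first, then the list, then the sink.
- For each firm other than a gate, a segment of mass $\eta$ ranks that firm first, followed by the sink if the firm is not itself the sink.

Here $2k\mu+(2k+1)\eta=1$. Complete all rankings arbitrarily, with not buying last. This is a ranking model with perfect substitution and positive initial shares.

Each gate independently has a high type with probability $\varepsilon$, and otherwise a low type. Every other firm has one type. Put $Z=B/\eta$. For $\alpha,\beta\in[\alpha_0,B]$, let $Q^{\alpha,\beta}$ be the following profile.

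| Firm or type | Each $X_l$ | Each $Y_l$ | High gate | Low gate | Sink |
|---|---|---|---|---|---|
| Order | $\mu\alpha/k$ | $\mu\beta/k$ | $\mu x$ | $\mu Z$ | $2Z$ |

For small $\eta$, all levels are at least $x$, and so are all stock-out times. Group firms run out before $Z$, gates no later than $Z$, and the sink runs out last. The arbitrary parts of the rankings therefore play no role. A gate runs out at exactly $x$ or $Z$, according to its type, and the sink runs out at the time equal to total industry stock.

**Step 3: two equilibria.** By symmetry, all $X$ firms have the same stock-out probability $P(\alpha,\beta)$, and all $Y$ firms have stock-out probability $P(\beta,\alpha)$. By Lemma 1, $P$ is continuous.

Let $\eta\to0$. If no gate is high, the stock-out times of the group firms tend to infinity. If exactly one gate is high, let $q_1,q_2,\dots$ be the orders along its list. For small $\eta$, the stock-out times along that list solve

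$$
\eta T_l+\mu(T_l-T_{l-1})=q_l,\qquad T_0=x .
$$

Thus $T_l-x-(q_1+\dots+q_l)/\mu\to0$. Each $X$ firm occupies each of the $2k$ positions in exactly one list. Two or more gates are high with probability at most $2k^2\varepsilon^2$. Hence

$$
\limsup_{\eta\to0}\big|P(\alpha,\beta)-k\varepsilon(1-\varepsilon)^{2k-1}F(\alpha,\beta)\big|\le2k^2\varepsilon^2 .
$$

Choose $\varepsilon$, and then $\eta$, so small that (11) holds with $P$ in place of $F$. By continuity, there is $\beta_0\in(L,B)$ with $P(\alpha_0,\beta_0)=P(\beta_0,\alpha_0)$.

Give every group firm this common value as its cost. Give the high and low gate types the costs $\overline G(x)$ and $\overline G(Z)$. Give the sink the cost $E[\overline G(\text{total stock})]$, which is the same under $Q^{\alpha_0,\beta_0}$ and $Q^{\beta_0,\alpha_0}$.

All costs lie in $(0,\bar c]$, because all stock-out times are at least $x\ge\overline G^{-1}(\bar c)$. Both profiles satisfy (3), and they differ because $\alpha_0<\beta_0$. ∎

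### A.5. Proof of Theorem 4

**(a) implies (b).** Discard types of probability zero. The best response map is continuous on the finite-dimensional box $[Q^o,\overline Q]$, so Brouwer's theorem gives an equilibrium. Suppose that $Q\ne Q'$ are equilibria, with levels $z$ and $z'$.

*Proportional case.* Write $s_i(S)=w_i\varphi(S)$. All firms still in stock have sold the same multiple of their initial shares, so

$$
T_i=\int_0^{z_i}\frac{dy}{\varphi(\{j:z_j>y\})}.
$$

This depends on a rival's level only through $\min\{z_j,z_i\}$.

Among the types whose two orders differ, choose $t_i$ to minimize $\min\{z_i,z_i'\}$. We may assume $z_i<z_i'$. Every rival type then has $\min\{z_j,z_i\}=\min\{z_j',z_i\}$. So $Q_i(t_i)$ is also a best response to $Q'$, contradicting Lemma 2.

*Diagonally dominant case.* Let $\delta=Q'-Q$, and let $\theta>0$ be the maximum of $|\delta_j|/d_j$ over all types of all firms. Among the types that attain it, choose $t_i$ to minimize $\min\{z_i,z_i'\}$. We may assume $\delta_i=\theta d_i$.

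Fix any rival types. The segment from $Q$ to $Q'$ splits into finitely many nondegenerate pieces, each contained in some $C^\sigma$. On each piece, $T_i$ has slope $\lambda_i^\sigma(\delta_i+\sum_ja_{ij}^\sigma\delta_j)$, which is nonnegative by (6).

On the first piece the slope is positive. This is clear if $i$ is first in $\sigma$. Otherwise the first firm $j$ has $z_j\le z_i$ and $a_{ij}^\sigma>0$. A zero slope would force $\delta_j=-\theta d_j$, and hence $z_j'<z_i$, contrary to the choice of $t_i$.

So $T_i(Q')>T_i(Q)$ for all rival types, contradicting (3).

**(b) implies (c).** This is immediate.

**(c) implies (a).** Suppose that $s$ is neither proportional nor diagonally dominant. We construct finite type sets and a density for which the map $Q\mapsto M(Q)$ is not injective. Let $a_*$ be the smallest positive coefficient $a_{ij}^\sigma$.

**Step 1: amplification.** On the unit simplex, define $f_i(d)=\max_\sigma\sum_{j\ne i}a_{ij}^\sigma d_j$. Strict substitution gives $f_i(d)>0$ whenever $d_j>0$ for some $j\ne i$. Brouwer's theorem, applied to $f/\sum_if_i$, gives $f(d)=\rho d$ with $\rho>0$ and all $d_i>0$. Since (6) fails, $\rho>1$.

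Let $\sigma_i$ attain the maximum in $f_i(d)$. Let $R$ be the matrix with zero diagonal and $R_{ij}=a_{ij}^{\sigma_i}$. Then $Rd=\rho d$, and so

$$
(R^k\mathbf 1)_i\ge\rho^kd_i . \tag{12}
$$

By Lemma 1, there is a vector $y^i$ with $y_i^i=0$ such that every positive level vector $\ell\mathbf 1+y^i$ produces the ordering $\sigma_i$ without ties. Put $Y=\max_{i,j}|y_j^i|$.

**Step 2: outlasting a higher level.** Since $s$ is not proportional, some set $S$ contains two firms, say 1 and 2, with $s_1(S)/w_1<s_2(S)/w_2$. Necessarily $S\ne N$, so $n\ge3$.

Let $T$ be the indicator vector of $S$. Then $\Phi(T)=s(S)$ has $z_1<z_2$. This inequality survives a small perturbation that makes the entries of $T$ positive and distinct, with $T_1$ the largest.

By Lemma 1(ii), there is therefore a vector $y^*$ with $y_1^*=0<y_2^*$ such that firm 1 runs out strictly last at every positive level vector $\ell\mathbf 1+ry^*$ with $r>0$.

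**Step 3: the types.** Choose an odd $k$ with $a_*^3\rho^kd_2>1$, and choose $r$ with $ry_2^*=kY+2$.

We build a finite set of types. Each has a firm, a level, and one *designated* profile of rival types. Unless stated otherwise, the designated rivals of a type are $n-1$ new types, called its children. The base level $\ell_0$ is large enough for all levels to be positive.

- *Generation $0$.* The root belongs to firm 1 and has level $\ell_0$. Its child of firm $j$ has level $\ell_0+ry_j^*$. The child of firm 2 is active, and the others are leaves.
- *Generations $1,\dots,k$.* An active type of firm $i$ with level $\ell$ has a child of firm $j$ at level $\ell+y_j^i$, for each $j\ne i$. All these children are active.
- *Generation $k+1$.* These types have levels at least $\ell_0+2$. Their children have level $\ell_0+1$. Children of firm 1 are leaves, and the others are active.
- *Generation $k+2$.* The designated rivals of an active type are the root and $n-2$ new leaves of level $\ell_0$.

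Finally, add one *top* type for each firm, with a level above all the previous levels. The designated rivals of a leaf are top types. Those of a top type are any existing non-top types.

In their designated profiles, leaves run out strictly first. The root and the active types of generations $k+1$ and $k+2$ run out strictly last. The other active types of firm $i$ face the strict ordering $\sigma_i$. All these properties survive small changes in the levels.

Let $V$ be the set of all types. Each firm's type is drawn uniformly from its own types, independently across firms. A positive strategy profile is a vector in $(0,\infty)^V$, and $M$ maps this set continuously into $(0,1)^V$.

**Step 4: separating the stock-out times.** As the firm, the type profile and $\sigma$ vary, (2) gives finitely many linear forms on $\mathbb R^V$. Perturb the levels slightly to obtain a point $Q$ at which distinct forms take distinct values. The $n$ forms for one profile and one ordering have different supports, so no profile has ties. Near $Q$, each stock-out time therefore equals a single form.

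Suppose that the stock-out time of type $v$ in one profile equals that of type $v'$ in another. The two forms are then identical, so they have the same support. By strict substitution, this support consists of the types that run out no later than $v$ in the first profile, and likewise no later than $v'$ in the second. Until these types have all run out, every other firm is in stock in both profiles. The two depletion processes thus agree up to that time, and $v=v'$.

Each value $x$ taken by a stock-out time therefore belongs to exactly one type and one form $L_x$.

**Step 5: a negative Jacobian.** By Step 4,

$$
-\nabla M_v(Q)=\sum_{x\text{ belonging to }v}p_x\,g(x)\,\nabla L_x ,
$$

where $p_x>0$ is the probability of the rival profiles that give the value $x$.

A positive continuous density can take any prescribed positive values at finitely many points. At the value $x$ arising from the designated profile of $v$, prescribe $g(x)=1/(p_x\,\partial L_x/\partial Q_v)$. At all other values prescribe $g(x)=\varepsilon$. As $\varepsilon\to0$, the Jacobian of $-M$ at $Q$ tends to $I+A$. Here $A$ has zero diagonal, and $A_{vu}$ is the coefficient $a_{ij}^\sigma$ of type $u$ in the designated profile of $v$, or zero if $u$ is not in that profile.

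View $A$ as a weighted directed graph. No arc leaves a leaf, and no arc enters a top type. Every cycle therefore passes through the root and has the even length $k+3$. No two cycles are disjoint, so expanding the determinant gives

$$
\det(I+A)=1-W,
$$

where $W$ is the sum, over all cycles, of the product of the arc weights.

The arc from the root to its active child has weight at least $a_*$. The paths from that child to generation $k+1$ have total weight $(R^k\mathbf 1)_2$. Since $n\ge3$, each type of generation $k+1$ has an active child, and hence a two-arc path to the root of weight at least $a_*^2$. By (12),

$$
W\ge a_*^3\rho^kd_2>1 .
$$

Fix $\varepsilon$, and a corresponding density, for which the Jacobian determinant of $-M$ at $Q$ is negative.

**Step 6: two equilibria.** Choose $\widehat Q\in(0,\infty)^V$ such that, of any two entries, the larger exceeds $1/\min_iw_i$ times the smaller. By Lemma 1(ii), the larger order always runs out strictly later. The Jacobian of $-M$ at $\widehat Q$ is therefore triangular with positive diagonal, and its determinant is positive.

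Suppose that $M$ were injective. For a small $\zeta>0$ and each $p$ on the segment from $Q$ to $\widehat Q$, consider the map

$$
e\longmapsto\frac{M(p)-M(p+\zeta e)}{\|M(p)-M(p+\zeta e)\|}
$$

of the unit sphere in $\mathbb R^V$. These maps form a homotopy. At each end of the segment, the degree is the sign of the Jacobian determinant of $-M$. The degrees are thus $-1$ and $+1$, which is impossible.

Hence $M(Q^1)=M(Q^2)$ for some $Q^1\ne Q^2$. Give each type $v$ the cost $M_v(Q^1)$. By Lemma 2, both profiles are equilibria.

If two types of one firm receive the same cost, independence and uniqueness of best responses imply that they order the same amount in each equilibrium. They can then be merged. The resulting game has independent, finitely supported costs and two equilibria. ∎

### A.6. Proofs of the Corollaries

**Proof of Corollary 1.** Under perfect substitution, the last firm runs out at time $\sum_jQ_j$, so all its coefficients $a_{ij}^\sigma$ equal one. For $n\ge3$, condition (6) fails at the firm with the smallest weight. A proportional model with perfect substitution is exactly the stated logit model. Now apply Theorem 4. ∎

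For the remaining proofs, consider order vectors whose levels are at least $\overline G^{-1}(\bar c)$. Since $g\le\gamma$ beyond that point, (5) gives

$$
\sum_i(Q_i-Q_i')\big(G(T_i)-G(T_i')\big)\ge\frac1{2\gamma}\sum_iw_i\big(G(T_i)-G(T_i')\big)^2. \tag{13}
$$

**Proof of Corollary 2.** Put $\Psi_i=c_i-M_i(Q^{(k)})$, which equals $E[G(T_i(Q^{(k)}))-G(T_i(Q^*))\mid t_i]$. Define

$$
r_k=E\sum_iw_i\Psi_i^2,\qquad \Delta_k=E\sum_i(Q_i^{(k)}-Q_i^*)^2/w_i .
$$

By (13) and Jensen's inequality, $E\sum_i(Q_i^{(k)}-Q_i^*)\Psi_i\ge r_k/(2\gamma)$. Taking the maximum with $Q_i^o$ does not increase the distance to $Q_i^*$. Hence

$$
\Delta_{k+1}\le\Delta_k-\frac{r_k}{2\gamma^2}+\frac{r_k}{4\gamma^2}=\Delta_k-\frac{r_k}{4\gamma^2}.
$$

Summing over $k$ proves the bound. With finitely many types, the iterates are bounded and every limit point satisfies (3), so they converge to $Q^*$. ∎

**Proof of Corollary 3.** Put $e_i=c_i-\overline G(T_i(Q^*))=G(T_i(Q^*))-G(\tau_i)$. By (3), $E[e_i\mid t_i]=0$. By Lemma 1(ii), $Q_i^o\le Q_i^F\le\overline Q_i$. Applying (13) to $Q^*$ and $Q^F$ gives

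$$
\frac1{2\gamma}E\sum_iw_ie_i^2\le E\sum_i(Q_i^*-Q_i^F)e_i=E\sum_i\big(E[Q_i^F\mid t_i]-Q_i^F\big)e_i .
$$

The Cauchy–Schwarz inequality yields the first claim.

For the second claim, (7) shows that $\Phi_i/w_i$ is Lipschitz in $\tau_j$ with constant $\kappa w_j$, for each $j\ne i$. By the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1), a function of independent variables $\tau_j$ with coordinatewise Lipschitz constants $L_j$ has variance at most $\sum_jL_j^2\operatorname{Var}(\tau_j)$. Apply this conditionally on $c_i$, and use $\sum_iw_i\le1$. ∎

**Proof of Corollary 4.** By (3), $E[G(T_i(Q))-G(T_i(Q'))\mid t_i]=c_i'-c_i$. In particular, $Q\ne Q'$. Taking expectations in (5) gives $E\sum_i(Q_i-Q_i')(c_i'-c_i)>0$. ∎
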